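# The worst case of the dynamic linear map for linear stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic linear map is an importance sampler that steers each sample of a stochastic differential equation (SDE) along the currently most likely path. We ask how badly it can perform when no parameter is small. We consider the continuous-time sampler, a linear SDE with constant coefficients, and a likelihood that depends on a $d$-dimensional linear observable of the final state. We assume that the posterior of this observable is log-concave, as it is whenever optimal paths are unique. We prove that the relative variance of the weights is then at most $(Cd\sqrt{\log 2d})^d$, where $C$ is a universal constant. The bound is independent of the noise level, the state dimension, the time horizon and the likelihood, and it covers all convex rare events. It is sharp to leading order in the exponent: the worst case is $d^{(1+o(1))d}$, with or without symmetrization.

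## 1 Introduction

Let $X$ solve the linear SDE
$$dX_t=(AX_t+f_0)\,dt+\sqrt\varepsilon\,\sigma\,dB_t,\qquad X_0=x_0\in\mathbb R^D,\tag{1.1}$$
and suppose that we receive information about $Z=HX_T\in\mathbb R^d$, in the form of a likelihood $e^{-g(Z)/\varepsilon}$. Unless $g$ is quadratic, the conditioned process is not Gaussian. One way to sample it is to compute, at every instant, the most likely continuation of the current path, to use its initial velocity as the drift, and to correct the result with a weight. This sampler is due to Vanden-Eijnden and Weare [17]. Leach, Lin and Morzfeld [12] studied a discrete-time version, which they called the *dynamic linear map* (DLM). They compared it with the *linear map* (LM), which is a single Gaussian approximation of the path distribution.

The analysis in [12] assumes that optimal paths are unique and depend smoothly on the starting point. A formal expansion then gives weights of relative variance $O(\varepsilon)$, and $O(\varepsilon^2)$ after the symmetrization of [7]. The authors point out that the algorithms can be run without a small parameter, and they leave the dependence on dimension open. What, then, does uniqueness of optimal paths guarantee by itself? We answer this question for (1.1). For LM it guarantees nothing. For the continuous-time DLM it bounds the relative variance by a function of $d$ alone, and the best such function grows like $d^{(1+o(1))d}$.

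Most earlier guarantees concern a fixed problem in a limit. Vanishing relative error is proved in [17] under regularity conditions on the value function, and higher-order refinements appear in [16, 6]. The closest result to ours is that of Blanchet, Leder and Glynn [3]. They show that recomputing the optimal tilt at each step gives bounded relative error for the probability that a sample mean lies in a given, sufficiently regular convex set. Li, Reimann, Schorlepp and Stadler [13] obtain bounded or vanishing relative error, up to truncations, with proposals fitted to a smooth boundary at a nondegenerate minimizer. The nonasymptotic bounds of Hartmann and Richter [8] are expressed through the distance to the unknown zero-variance control. We know of no earlier bound for the DLM that is uniform over log-concave targets, even for $d=1$, and of no superexponential lower bound in this class.

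**Paper organization.** Section 2 states the results. Section 3 rewrites the DLM as the replacement of a posterior mean by a posterior mode. The upper bound is proved in Section 4. Section 5 contains the matching example, and examples showing what fails outside our assumptions. We conclude in Section 6.

## 2 Problem statement and summary of results

The vector $f_0$ and the matrices $A,\sigma,H$ are constant, and $\sigma$ may be singular. We require that the Gaussian vector $Z=HX_T$ have a positive definite covariance $S_0$, and we call its mean $Y_0$. The function $g:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and finite on a set of positive measure. We write $|w|_M^2=w^TMw$. The letter $C$ denotes universal constants, which may change from line to line.

Let $\mathbb P_0$ be the law of (1.1). The *target* $\mathbb P$ is defined by $d\mathbb P/d\mathbb P_0\propto e^{-g(Z)/\varepsilon}$. Under $\mathbb P$, the observable has density $\pi\propto e^{-V}$, where
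$$V(w)=g(w)/\varepsilon+\tfrac12|w-Y_0|^2_{S_0^{-1}}.$$
An *optimal path* from $(t,x)$ minimizes
$$\tfrac12\int_t^T|v_s|^2ds+g(H\varphi_T)\quad\text{subject to}\quad\dot\varphi=A\varphi+f_0+\sigma v,\quad\varphi_t=x.$$
The DLM *proposal* $\mathbb Q$ is obtained by replacing the drift in (1.1) with the initial velocity of the optimal path from $(t,X_t)$. The normalized weight is $W=d\mathbb P/d\mathbb Q$, and its relative variance $Q$ satisfies
$$1+Q=E_{\mathbb Q}W^2=E_{\mathbb P}W.$$
We set $Q=\infty$ if $\mathbb P$ is not absolutely continuous with respect to $\mathbb Q$.

Our one structural assumption is that **$V$ is convex**. This holds if $g$ is convex. It also holds if the optimal path from $(0,x)$ is unique for every $x$ (Lemma 1).

**Theorem 1.** *In the above setting, suppose that $V$ is convex. Then $\mathbb P\ll\mathbb Q$, and for every $k\ge d$,*
$$\mathbb P\Big(W>\big(Ck\sqrt{k/d+\log k}\,\big)^d\Big)\le Ce^{-k}.\tag{2.1}$$
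*For every $\alpha\ge1$,*
$$(E_{\mathbb P}W^\alpha)^{1/\alpha}\le\big(C\alpha d\sqrt{\alpha+\log d}\,\big)^d.\tag{2.2}$$
*In particular, $1+Q\le(Cd\sqrt{\log 2d})^d$.*

**Theorem 2.** *Let $X=\sqrt\varepsilon B$ in $\mathbb R^d$, with $T=1$ and $H=I$. For every $d$ and $\varepsilon$ there is a convex $g$ such that*
$$E_{\mathbb P}\log W>d\log d-2d,\qquad\text{and hence}\qquad1+Q>(d/e^2)^d.$$
*One may take $g$ smooth, or take the likelihood to be the indicator of a convex polytope. For these examples and any fixed $c<1$, there are sets of paths whose target probability tends to one as $d\to\infty$, and which contain none of $\lfloor d^{cd}\rfloor$ DLM samples with probability tending to one.*

Taking the supremum over all problems (1.1) with convex $V$ and a $d$-dimensional observable gives the following table. The first two rows are verified in Section 5.1.

| Method | Worst-case $1+Q$ |
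|---|---|
| LM, symmetrized or not | $\infty$ |
| DLM with a fixed time step | $\infty$ |
| Continuous-time DLM | $d^{(1+o(1))d}$ |
| Symmetrized continuous-time DLM | $d^{(1+o(1))d}$ |

**Notes.**

1. Take $g=0$ on a closed convex set $K$ with nonempty interior, and $g=\infty$ elsewhere. By Theorem 1, the DLM estimator of $\mathbb P_0(HX_T\in K)$ is unbiased, with relative error bounded uniformly in $\varepsilon$ and $K$. Corners and flat faces are allowed.

2. Symmetrization draws two coupled samples, keeps one of them, and assigns it the weight $(W^++W^-)/2$. For any coupling, the resulting relative variance $Q_s$ obeys $(1+Q)/2\le1+Q_s\le1+Q$. The first inequality follows from $W^\pm\ge0$ and the second from convexity. This gives the entries for symmetrized methods.

## 3 Background

### 3.1 Optimal paths and weights

We work on the canonical space of $B$ on $[0,T)$, with filtration $\mathcal F_t$. The forecast $Y_t=E_{\mathbb P_0}[Z\mid\mathcal F_t]$ is an affine function of $X_t$, and
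$$dY_t=c_t\,dB_t,\qquad c_t=\sqrt\varepsilon\,He^{A(T-t)}\sigma.$$
Put $S_t=\int_t^Tc_sc_s^Tds$. Since $c$ is analytic and $S_0>0$, we have $S_s>S_t$ whenever $s<t\le T$.

The least control cost of moving the final observable from $Y_t$ to $w$ is $\frac\varepsilon2|w-Y_t|^2_{S_t^{-1}}$. Hence the optimal path from $(t,X_t)$ has final observable
$$z_t=\operatorname*{argmin}_w\Big\{g(w)/\varepsilon+\tfrac12|w-Y_t|^2_{S_t^{-1}}\Big\},\tag{3.1}$$
and under $\mathbb Q$ the process $B$ has drift $c_t^TS_t^{-1}(z_t-Y_t)$. The next lemma is a standard fact of convex analysis in this language.

**Lemma 1.** *If the optimal path from $(0,x)$ is unique for every $x$, then $V$ is convex.*

*Proof.* The matrix $He^{AT}$ has rank $d$. So the hypothesis implies that $V(w)-\vartheta\cdot w$ has a unique minimizer for every $\vartheta\in\mathbb R^d$.

Since $V$ is lower semicontinuous and superlinear, its convex envelope $\bar V$ is lower semicontinuous, and each $w$ in the domain of $\bar V$ is a finite convex combination $\sum\lambda_iw_i$ with $\lambda_i>0$ and $\bar V(w)=\sum\lambda_iV(w_i)$ [9, §X.1.5]. If $\vartheta\in\partial\bar V(w)$, then every $w_i$ minimizes $V(w')-\vartheta\cdot w'$, so $w_i=w$. Thus $V=\bar V$ in the interior of the domain. Equality extends to the boundary because $V\ge\bar V$, $V$ is lower semicontinuous, and $\bar V$ is continuous along segments in its domain. ∎

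From here to the end of Section 4, $V$ is convex. For $t>0$, the objective in (3.1) is then strongly convex. Comparison with one fixed $w$ shows that $z_t$ grows at most linearly in $Y_t$, uniformly on each interval $[0,\tau]$ with $\tau<T$. By Beneš's criterion [11, Cor. 3.5.16], $\mathbb Q$ is well defined and equivalent to $\mathbb P_0$ on each $\mathcal F_\tau$.

Let $W_\tau$ be the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_\tau$. By the Lebesgue decomposition along a filtration, $W_\tau$ converges $\mathbb P$-a.s. in $[0,\infty]$ as $\tau\uparrow T$. If the limit is $\mathbb P$-a.s. finite, then $\mathbb P\ll\mathbb Q$ and the limit is $W$. In that case $W$ is the usual weight: it is proportional to $e^{-g(Z)/\varepsilon}$ times the limit of the Girsanov factors $d\mathbb P_0/d\mathbb Q|_{\mathcal F_\tau}$, and is zero where this limit vanishes.

### 3.2 Information coordinates

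Define
$$\Gamma_t=S_t^{-1}-S_0^{-1},\qquad\theta_t=S_t^{-1}Y_t-S_0^{-1}Y_0.$$
These are the coordinates of stochastic localization [4, 5]. The matrices $\Gamma_t$ increase from $0$ to $\infty$ and need not commute with one another. Equation (3.1) becomes
$$z_t=\operatorname*{argmin}_w\big\{V(w)+\tfrac12|w|^2_{\Gamma_t}-\theta_t\cdot w\big\}.\tag{3.2}$$
Under $\mathbb P_0$, a covariance calculation shows that
$$N_t:=\theta_t-\Gamma_tZ=S_t^{-1}(Y_t-Z)-S_0^{-1}(Y_0-Z)$$
is a centered Gaussian process, independent of $Z$, with $E[N_sN_t^T]=\Gamma_{s\wedge t}$. Passing to $\mathbb P$ changes only the law of $Z$. Thus, under $\mathbb P$,
$$\theta_t=\Gamma_tZ+N_t,\qquad Z\sim\pi\text{ independent of }N.\tag{3.3}$$
Under $\mathbb Q$, the process $\theta_t-\int_0^t\dot\Gamma_sz_s\,ds$ is a Gaussian martingale with the law of $N$.

For a fixed $\tau<T$ and a process $u$, write
$$\ell(u)=\int_0^\tau u_t\cdot d\theta_t-\frac12\int_0^\tau|u_t|^2_{\dot\Gamma_t}dt.$$
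The density $W_\tau$ depends only on the path of $Y$, or equivalently of $\theta$. With the law of $N$ as reference measure, Girsanov's theorem gives
$$W_\tau=e^{-\ell(z)}\int e^{\theta_\tau\cdot w-|w|^2_{\Gamma_\tau}/2}\,\pi(dw).\tag{3.4}$$
Equations (3.2)–(3.4) keep their form under an invertible affine map $w\mapsto Fw+w_0$, if $\Gamma$ is replaced by $\Gamma'=F^{-T}\Gamma F^{-1}$ and $\theta$ by $F^{-T}\theta+\Gamma'w_0$. This does not change $W_\tau$.

In the filtration $\mathcal F_t$, the $\mathbb P$-drift of $\theta$ is $\dot\Gamma_tm_t$, where $m_t=E_{\mathbb P}[Z\mid\mathcal F_t]$. The DLM therefore uses the posterior mode $z_t$ where the target uses the posterior mean. Girsanov's theorem and the monotone convergence of relative entropy give
$$E_{\mathbb P}\log W=\frac12\int_0^TE_{\mathbb P}|z_t-m_t|^2_{\dot\Gamma_t}\,dt.\tag{3.5}$$

## 4 A uniform bound for the dynamic linear map

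The weight is governed by the integral of $\operatorname{tr}(\dot\Gamma\,\partial z/\partial\theta)$. Convexity gives $0\le\partial z/\partial\theta\le\Gamma^{-1}$, but the resulting integral diverges at $t=0$. We will replace $\Gamma^{-1}$ by essentially $(\Gamma+I)^{-1}$ and control the error by reversing time. Time reversal needs a random starting point, so we add a very noisy extra observation and later show that it has almost no effect.

Fix $k\ge d$ and set
$$L=\frac kd+\log k,\qquad r=\frac d{k\sqrt L},\qquad\eta=k^{-36}.$$
Note that $1\le L\le2k$ and $r,\eta\le1$. Expectations and norms $\|\cdot\|_q$ refer to $\mathbb P$ unless marked otherwise. We call an event *negligible* if its $\mathbb P$-probability is at most $Ce^{-k}$. By Markov's inequality, any random variable satisfies $|U|\le e\|U\|_k$ off a negligible event.

### 4.1 A choice of coordinates

**Lemma 2.** *After an affine change of coordinates and the addition of a constant to $V$, we have $V\ge V(0)=0$ and:*

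*(a) $|w|\le r(1+V(w)/d)$ for all $w$;*

*(b) $\sup\pi=1/\int e^{-V}\le(ed/r)^d$;*

*(c) $Ee^{V(Z)/2}\le2^d$;*

*(d) if $\rho$ is the largest $s\in[0,1]$ such that $V(Z\pm se_i)\le V(Z)+1$ for all coordinate vectors $e_i$, then $\mathbb P(\rho<s)\le(Cd)^ds/r$.*

*Proof.* Move a minimizer of $V$ to the origin and let $K=\{V\le d\}$. Choose coordinates in which the unit ball is the ellipsoid of least volume containing $K\cup(-K)$. By John's theorem [2], there are unit vectors $u_j\in K$ and numbers $\lambda_j>0$ with $\sum\lambda_ju_ju_j^T=I$, and hence $\sum\lambda_j=d$. The Cauchy–Binet formula gives the classical estimate
$$1=\sum_{|J|=d}\Big(\prod_{j\in J}\lambda_j\Big)\det(u_J)^2\le\frac{d^d}{d!}\max_J\det(u_J)^2.$$
Since $0\in K$, the set $K$ contains a simplex of volume at least $(d!\,d^d)^{-1/2}\ge d^{-d}$. Now dilate by $r$. Then $\int e^{-V}\ge e^{-d}(r/d)^d$, which is (b). If $d<V(w)<\infty$, convexity gives $(d/V(w))\,w\in K$, and (a) follows. The inequality $V(w/2)\le V(w)/2$ gives (c).

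For (d), fix $u=\pm e_i$. Where $V(w+su)>V(w)+1$, we have $\pi(w)\le2(\pi(w)-\pi(w+su))$. On a line parallel to $u$ the density is unimodal, so the integral of $(\pi(w)-\pi(w+su))_+$ along the line is at most $s$ times the maximum of $\pi$ there. By (a) and (b),
$$\pi(w)\le(e^2d/r)^de^{-d|w|/r}.$$
Integrate this bound over $u^\perp$, using $|w|\ge|w|_1/\sqrt d$, and sum over the $2d$ choices of $u$. We obtain
$$\mathbb P(\rho<s)\le4d^2e^{2d}(2\sqrt d)^{d-1}s/r.\qquad∎$$

We use these coordinates, and take $\tau$ so close to $T$ that $\Gamma_\tau\ge I$.

### 4.2 An auxiliary observation

Under $\mathbb P$, let $\zeta\sim\mathcal N(0,I)$ be independent of $(Z,N)$, and put
$$\omega=\eta Z+\sqrt\eta\,\zeta,\qquad\tilde\theta=\theta+\omega,\qquad\tilde\Gamma=\Gamma+\eta I,\qquad\tilde N=N+\sqrt\eta\,\zeta.$$
Then $\tilde\theta_t=\tilde\Gamma_tZ+\tilde N_t$ with $\tilde N_t\sim\mathcal N(0,\tilde\Gamma_t)$. Let $\tilde z_t$ solve (3.2) with $(\tilde\Gamma,\tilde\theta)$ in place of $(\Gamma,\theta)$. This resembles the perturbed leader of online learning [10], but here it is only a device of proof.

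Under $\mathbb Q$, let $\omega\sim\mathcal N(0,\eta I)$ be independent of $\theta$. The likelihood ratio of the two laws of $(\omega,\theta|_{[0,\tau]})$ is
$$\widetilde W=e^{\Lambda-\ell(z)},\qquad\Lambda=\log\int e^{\tilde\theta_\tau\cdot w-|w|^2_{\tilde\Gamma_\tau}/2}\,\pi(dw).$$
All stochastic integrals below are limits in probability of Riemann sums. They are therefore unchanged by the enlargements of filtration and absolutely continuous changes of measure that we use.

The optimality conditions are
$$\xi_t:=\theta_t-\Gamma_tz_t\in\partial V(z_t),\qquad\tilde\xi_t:=\tilde\theta_t-\tilde\Gamma_t\tilde z_t\in\partial V(\tilde z_t).$$

**Lemma 3.** *For $t>0$, let $R_t=d+V(Z)+|N_t|^2_{\Gamma_t^{-1}}+|\tilde N_t|^2_{\tilde\Gamma_t^{-1}}+|\zeta|^2$. Then $\|R_t\|_q\le Cq$ for $q\ge d$, and*
$$|Z|,\ |z_t|,\ |\tilde z_t|\le rR_t/d,\qquad|\xi_t|,\ |\tilde\xi_t|\le\sqrt d\,R_t/\rho.$$

*Proof.* Each of the four random summands $U$ of $R_t$ satisfies $Ee^{U/4}\le2^{d/2}$. This gives the moment bound. Next,
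$$\xi\cdot(z-Z)=N\cdot(z-Z)-|z-Z|^2_\Gamma\le\tfrac14|N|^2_{\Gamma^{-1}}.$$
The subgradient inequality gives $V(z)\le V(Z)+\frac14|N|^2_{\Gamma^{-1}}$, and Lemma 2(a) then bounds $z$ and $Z$. Also,
$$V(Z)+1\ge V(Z\pm\rho e_i)\ge V(z)+\xi\cdot(Z-z)\pm\rho\,\xi\cdot e_i,$$
so $\rho|\xi\cdot e_i|\le R_t$. The same argument applies to $\tilde z$ and $\tilde\xi$. ∎

The argument for $\tilde z$ also applies at $t=0$, with the term in $\Gamma^{-1}$ omitted. In particular,
$$\|Z\|_{2k},\ \|\tilde z_t\|_{2k}\le C/\sqrt L\quad(0\le t\le\tau),\qquad\|\omega\|_{2k}\le C\sqrt{\eta k}\le C.\tag{4.1}$$

### 4.3 Time reversal

**Lemma 4.** *Off a negligible event, $\Lambda-\ell(\tilde z)\le b$, where $b=d\log(Ck\sqrt L)$.*

*Proof.* Let
$$\Phi(t,\vartheta)=\max_w\big\{\vartheta\cdot w-\tfrac12|w|^2_{\tilde\Gamma_t}-V(w)\big\}.$$
This function is $C^1$, its gradient in $\vartheta$ is the maximizer, and $\partial_t\Phi=-\frac12|\nabla\Phi|^2_{\dot\Gamma}$. Its distributional Hessian $\mathcal H$ satisfies $0\le\mathcal H\le\tilde\Gamma^{-1}$. Strong concavity of the maximand and Lemma 2(b) give
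$$\Lambda\le\Phi(\tau,\tilde\theta_\tau)+\tfrac d2\log2\pi-\tfrac12\log\det\tilde\Gamma_\tau+d\log(ed/r).\tag{4.2}$$

*A pathwise inequality.* Suppose first that $\Phi$ is smooth. By Itô's formula,
$$\Phi(\tau,\tilde\theta_\tau)-\Phi(0,\omega)=\ell(\tilde z)+\frac12\int_0^\tau\operatorname{tr}(\dot\Gamma\mathcal H)\,dt.$$
Put $M=(\tilde\Gamma+I)^{-1}$. Since $(I-M)\tilde\Gamma^{-1}(I-M)=\tilde\Gamma M^2\le M$,
$$\mathcal H=(I-M)\mathcal H(I-M)+M\mathcal H+\mathcal HM-M\mathcal HM\le M+M\mathcal H+\mathcal HM.$$
Consequently,
$$\operatorname{tr}(\dot\Gamma\mathcal H)\le\frac d{dt}\log\det(\tilde\Gamma+I)+2\operatorname{tr}(\dot\Gamma M\mathcal H).$$
The first term comes from the log-determinant potential familiar from online regression [1]. For the second we use the forward–backward decomposition of Lyons and Zheng [14].

Set $y_t=\tilde\Gamma_t^{-1}\tilde\theta_t$ and $\psi_t=\tilde\Gamma_tM_t\tilde z_t$, so that $\psi_t$ is a function of $(t,y_t)$. As the mesh of a partition of $[0,\tau]$ tends to zero, define
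$$U^\to=\lim\sum_j\psi_{t_j}\cdot(y_{t_{j+1}}-y_{t_j}),\qquad U^\leftarrow=\lim\sum_j\psi_{t_{j+1}}\cdot(y_{t_j}-y_{t_{j+1}}).$$
The process $y_t-Z=\tilde\Gamma_t^{-1}\tilde N_t$ is centered Gaussian with covariance $\tilde\Gamma_{s\vee t}^{-1}$, and is independent of $Z$. Thus $y$ has independent centered Gaussian increments, which are also independent of $y_\tau$. In particular, $U^\leftarrow$ is an Itô integral against a martingale in reversed time.

The covariation $\sum_i[\psi^i,y^i]_\tau$ equals both $\int_0^\tau\operatorname{tr}(\dot\Gamma M\mathcal H)\,dt$ and $-U^\to-U^\leftarrow$. Hence
$$\Phi(\tau,\tilde\theta_\tau)-\Phi(0,\omega)\le\ell(\tilde z)+\tfrac12\log\det(\tilde\Gamma_\tau+I)-U^\to-U^\leftarrow.\tag{4.3}$$
For general $\Phi$, mollify in $\vartheta$, which preserves the Hessian bounds. The calculation applies to the mollified function, with $\tilde z$ read as $\nabla\Phi$ and $\ell(\tilde z)$ as $\int\nabla\Phi\cdot d\theta+\int\partial_t\Phi\,dt$. The resulting inequality involves only $\Phi$ and its first derivatives, and these converge locally uniformly. So (4.3) holds in general.

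*The two integrals.* Both have quadratic variation
$$\mathcal E=\int_0^\tau|M\tilde z|^2_{\dot\Gamma}\,dt\le\int_0^\tau|\tilde z|^2\operatorname{tr}(M\dot\Gamma M)\,dt.$$
Since $\int_0^\tau\operatorname{tr}(M\dot\Gamma M)\,dt=\operatorname{tr}M_0-\operatorname{tr}M_\tau\le d$, Minkowski's inequality and (4.1) give $\|\mathcal E\|_k\le Cd/L$. For a universal $C_1$, the event
$$\mathcal G=\{\mathcal E\le C_1d/L,\ |\omega|^2\le C_1\eta k\}$$
therefore has negligible complement. The exponential martingale inequality in reversed time gives
$$\mathbb P(-U^\leftarrow>a,\ \mathcal G)\le e^{-a^2L/(2C_1d)}.$$

For the forward integral, let $\mathbb P^\circ$ be the law under which $y$ has the same increments, but starts from an independent $y_0\sim\mathcal N(0,I/\eta)$. Under $\mathbb P^\circ$, $y$ is a martingale. If $f$ is the $\mathbb P$-density of $y_\tau$, the two laws of $y$ satisfy
$$\frac{d\mathbb P}{d\mathbb P^\circ}=f(y_\tau)\,(2\pi/\eta)^{d/2}e^{\eta|y_0|^2/2}.$$
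Here $f\le\sup\pi$ and $y_0=\omega/\eta$. Since $dL=k+d\log k$, this ratio is at most $e^{C_2dL}$ on $\mathcal G$. Hence
$$\mathbb P(-U^\to>a,\ \mathcal G)\le e^{C_2dL-a^2L/(2C_1d)}.$$
When $a$ is a large universal multiple of $d$, both probabilities are at most $e^{-dL}\le e^{-k}$.

Finally, $\Phi(0,\omega)\le|\omega||\tilde z_0|\le C$ off a negligible event, by (4.1). Also $\det(\tilde\Gamma_\tau+I)\le2^d\det\tilde\Gamma_\tau$ and $d/r=k\sqrt L$. Combining (4.2) and (4.3) proves the lemma. ∎

### 4.4 Removing the auxiliary observation

**Lemma 5.** *Off a negligible event, $\Delta:=\ell(\tilde z)-\ell(z)\le1$.*

*Proof.* Put $\delta=\tilde z-z$ and $\mathcal I=\int_0^\tau|\delta|^2_{\dot\Gamma}\,dt$. We first show that
$$\|\mathcal I\|_k\le Ck^{-4}.\tag{4.4}$$
The optimality conditions give
$$\tilde\Gamma\delta=(\omega-\eta z)-(\tilde\xi-\xi).$$
By Lemma 3, $|\omega-\eta z|\le3\sqrt\eta\,R$ and $|\delta|\le2R$. By convexity, $(\tilde\xi-\xi)\cdot\delta\ge0$. Therefore
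$$|\delta|^2_{\tilde\Gamma}\le6\sqrt\eta\,R^2,\qquad|\delta|^2_{\tilde\Gamma^2}\le25\,dR^2/\rho^2.$$
The first bound is small, while the second decays faster as $\Gamma$ grows. With $\beta=1/(8k)$, Hölder's inequality in an eigenbasis of $\tilde\Gamma$ gives
$$|\delta|^2_{\tilde\Gamma^{1+\beta}}\le25\,\eta^{(1-\beta)/2}(d/\rho^2)^\beta R^2.$$
Moreover,
$$|\delta|^2_{\dot\Gamma}\le|\delta|^2_{\tilde\Gamma^{1+\beta}}\operatorname{tr}(\dot\Gamma\tilde\Gamma^{-1-\beta}),\qquad\int_0^\tau\operatorname{tr}(\dot\Gamma\tilde\Gamma^{-1-\beta})\,dt\le\frac{\operatorname{tr}\tilde\Gamma_0^{-\beta}}\beta=8kd\,\eta^{-\beta}.$$
Lemma 2(d) implies $E\rho^{-1/2}\le2((Cd)^d/r)^{1/2}$. As $d\le k$ and $1/r\le2k^{3/2}$, it follows that $\|(d/\rho^2)^\beta\|_{2k}\le Ck$. Also $\|R_t^2\|_{2k}\le Ck^2$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|\mathcal I\|_k\le Ck^5\eta^{(1-3\beta)/2}\le Ck^5\eta^{1/4},$$
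which is (4.4).

Now write
$$\Delta=\int_0^\tau\delta\cdot(d\theta-\dot\Gamma z\,dt)-\tfrac12\mathcal I.$$
Under $\mathbb Q$, the integral is a local martingale with quadratic variation $\mathcal I$. Hence, for $\lambda>0$,
$$E_{\mathbb Q}\exp\big((\lambda+1)\Delta-\tfrac12\lambda(\lambda+1)\mathcal I\big)\le1.$$
By Lemma 4 and (4.4), it suffices to show that
$$\mathcal B=\{\Delta>1,\ \Lambda-\ell(\tilde z)\le b,\ \mathcal I\le Ck^{-4}\}$$
is negligible. This event is determined by $(\omega,\theta|_{[0,\tau]})$, and $\widetilde W\le e^{b+\Delta}$ on it. Thus
$$\mathbb P(\mathcal B)\le e^{b-\lambda}E_{\mathbb Q}\big[e^{(\lambda+1)\Delta};\mathcal B\big]\le\exp\big(b-\lambda+C\lambda(\lambda+1)k^{-4}\big).$$
Take $\lambda=b+k$. Since $\lambda\le Ck^2$, the right side is at most $Ce^{-k}$. ∎

### 4.5 Proof of Theorem 1

The ratio $\widetilde W/W_\tau$ is the integral of $e^{\omega\cdot w-\eta|w|^2/2}$ against the conditional law of $Z$ given $\mathcal F_\tau$. By Jensen's inequality,
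$$\log W_\tau-\log\widetilde W\le|\omega||m_\tau|+\tfrac\eta2E\big[|Z|^2\mid\mathcal F_\tau\big].$$
By (4.1), the right side has $L^k$ norm at most $C$. Lemmas 4 and 5 now give $\log W_\tau\le b+C$ off a negligible event.

This proves (2.1) for $W_\tau$ and all $\tau$ close enough to $T$. By Fatou's lemma it holds for $\lim_{\tau\uparrow T}W_\tau$. Since $k$ is arbitrary, the limit is finite $\mathbb P$-a.s. Hence $\mathbb P\ll\mathbb Q$, and (2.1) holds for $W$.

Let $h(k)$ be the threshold in (2.1). For integers $j\ge1$ we have $h(jk)\le j^{2d}h(k)$. Taking $k=2\alpha d$ and splitting the range of $W$ at the points $h(jk)$ gives
$$E_{\mathbb P}W^\alpha\le h(k)^\alpha\Big(1+C\sum_{j\ge1}\big((j+1)e^{-j}\big)^{2\alpha d}\Big)\le Ch(k)^\alpha.$$
This implies (2.2). ∎

## 5 Examples

### 5.1 Examples with linear SDE

**Brownian motion and a thin cross-polytope.** The following target has coordinates of very different sizes, so the sampler resolves them one at a time. Each coordinate typically occupies a fraction of order $1/d$ of its full range, but the mode is free to use all the range that remains. On average this costs about $\log d$ per coordinate in (3.5).

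*Proof of Theorem 2.* By scaling, take $\varepsilon=1$. Let the likelihood be the indicator of $\{\sum_in^i|x_i|\le1\}$, where $n$ is large. In the coordinates $w_i=n^ix_i$, this set is $K=\{|w|_1\le1\}$, and
$$V(w)=\tfrac12\sum_in^{-2i}w_i^2\ \text{ on }K,\qquad\Gamma_t=\frac t{1-t}\operatorname{diag}(n^{-2i}).$$
As $n\to\infty$, $\pi$ converges uniformly to the uniform density on $K$.

Fix $i$, and use the diagonal entry $\gamma=\Gamma^{ii}$ as time. By (3.2) and (3.3), the mode $z$ minimizes
$$V(w)+\tfrac12\sum_j\Gamma^{jj}(w_j-y_j)^2,\qquad y_j=Z_j+G_j/\sqrt{\Gamma^{jj}},$$
where $G$ is standard Gaussian and independent of $Z$. Subscripts now denote coordinates. Put $s_i=1-\sum_{j\le i}|Z_j|$. Fix $\gamma$, $G$ and an interior point $Z$ of $K$, and let $n\to\infty$.

Up to additive constants, $V$ and the terms with $j>i$ tend to zero uniformly on $K$. For $j<i$, we have $\Gamma^{jj}\to\infty$ and $y_j\to Z_j$. For each $|a|<s_{i-1}$, the point $(y_1,\dots,y_{i-1},a,0,\dots,0)$ eventually belongs to $K$. Comparison with these points shows that $z_j\to Z_j$ for $j<i$, and that $z_i$ tends to the projection of $y_i$ onto $[-s_{i-1},s_{i-1}]$. This interval contains $[Z_i-s_i,Z_i+s_i]$, so
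$$\lim_{n\to\infty}(z_i-Z_i)^2\ge\min(G_i^2/\gamma,\ s_i^2).$$
Direct integration, together with $u\ge1+\log u$, gives
$$\int_0^{d^2}\min(G_i^2/\gamma,\ s_i^2)\,d\gamma\ge G_i^2\big(1+\log(d^2s_i^2/G_i^2)\big).$$

By orthogonality of conditional expectation,
$$E(z_i-m_i)^2=E(z_i-Z_i)^2-E(m_i-Z_i)^2\ge E(z_i-Z_i)^2-EZ_i^2.$$
For $Z$ uniform on $K$, we have $EZ_i^2=2/((d+1)(d+2))$. Also $E[G_i^2\log G_i^2]=2-\log2-\gamma_{\rm E}<1$, where $\gamma_{\rm E}$ is Euler's constant. Fatou's lemma yields
$$\liminf_{n\to\infty}\int_0^{d^2}E(z_i-m_i)^2d\gamma>2\log d+2E\log s_i-2,$$
with $Z$ uniform on the right. In that case $s_i\sim\mathrm{Beta}(d+1-i,i)$, so
$$\sum_{i=1}^dE\log s_i=-\sum_{i=1}^d\ \sum_{j=d+1-i}^d\frac1j=-d.$$
Summing over $i$ in (3.5) gives $E_{\mathbb P}\log W>d\log d-2d$ for large $n$. The bound on $Q$ follows from Jensen's inequality.

For a smooth example, fix such an $n$ and take
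$$g_\kappa(x)=\kappa\sum_{\nu\in\{\pm1\}^d}\chi\Big(\sum_i\nu_in^ix_i-1\Big),$$
where $\chi\ge0$ is smooth, convex, and vanishes exactly on $(-\infty,0]$. As $\kappa\to\infty$, the mode, the posterior mean and the density of $\theta_t$ converge, at each $(t,\theta)$ with $0<t<1$, to those of the polytope problem. By Fatou's lemma in (3.5), the strict inequality persists for large $\kappa$.

For the last assertion, let $\Xi_d=\log W/(d\log d)$. Markov's inequality gives $\mathbb P(\log W>\log(1+Q)+s)\le e^{-s}$, so Theorem 1 implies $E(\Xi_d-1)_+\to0$. Since $\liminf E\,\Xi_d\ge1$, we get $E|\Xi_d-1|\to0$. For $c<c'<1$, the set $\{W>d^{c'd}\}$ thus has target probability tending to one. Its proposal probability is at most $d^{-c'd}$, and a union bound finishes the proof. ∎

**Brownian motion with a Gaussian last step.** Gaussian approximations can have tails that are too light for importance sampling; see [15] for an analysis of such proposals. Take $X=\sqrt\varepsilon B$, $d=T=1$, and the smooth convex function $g(x)=\kappa\sqrt{1+x^2}$. The LM endpoint has density $q=\mathcal N(0,\varepsilon/(1+\kappa))$, and
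$$\pi(x)^2/q(x)\propto\exp\Big(\big[\tfrac12(\kappa-1)x^2-2g(x)\big]/\varepsilon\Big).$$
For $\kappa>1$ this is not integrable, so $Q=\infty$ for every $\varepsilon$.

The last step of the discrete DLM of [12] is an LM over a time $\Delta t$. If $\kappa\Delta t>1$, the same calculation gives an infinite conditional second moment whenever $X_{T-\Delta t}$ is near zero. Thus Theorem 1 has no analogue for that algorithm at a fixed time step. Adding coordinates on which $g$ does not depend gives both conclusions for every $d$.

**Brownian motion with a bimodal likelihood.** Convexity of $V$ cannot be dropped. With the same process, let the likelihood be the indicator of $[-h,0]\cup[2,3]$, and let $\mathcal A$ be the event that the path reaches $1$. The DLM drift is negative on $(0,1)$, so $\mathcal A$ requires the driving Brownian motion to oscillate by at least $\varepsilon^{-1/2}$. Hence $\mathbb Q(\mathcal A)\to0$ as $\varepsilon\to0$, uniformly in $h$. For fixed $\varepsilon$, however, $\mathbb P(\mathcal A)\to1$ as $h\to0$. Since $1+Q\ge\mathbb P(\mathcal A)^2/\mathbb Q(\mathcal A)$, the relative variance is unbounded over this family.

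### 5.2 Example with a nonlinear SDE

Linearity cannot be dropped either, even if optimal paths are unique. Let $g\ge0$ be smooth on $\mathbb R$, with $g''$ strictly increasing and $1<g''<2$. Take $\varepsilon=1$ and
$$dX=\tfrac12g'(X)\,dt+dB.$$
The cost of a path from $(t,x)$ equals $g(x)+\frac12\int_t^T(\dot\varphi+\frac12g'(\varphi))^2ds$. Optimal paths are therefore unique, and the DLM drift is $-g'/2$. By Itô's formula,
$$W\propto\exp\Big(-\frac12\int_0^Tg''(X_t)\,dt\Big).$$

Let $\mu(a)$ be the mean of $g''$ under the density proportional to $e^{-g(x)+2ax}$, which is invariant for the drift $a-g'/2$. Since $g''$ is strictly increasing, $\mu'(0)>0$. Hence $\mu(a)+a^2<\mu(0)$ for some $a<0$. Adding this constant to the drift and applying Jensen's inequality gives
$$\log E_{\mathbb Q}\exp\Big(-\frac12\int_0^Tg''(X_t)\,dt\Big)\ge-\frac T2\big(\mu(a)+a^2\big)+o(T).$$
Under $\mathbb Q$, the time average of $g''$ tends to $\mu(0)$. So $W\to0$ almost surely as $T\to\infty$. As $E_{\mathbb Q}W=1$, the weights are not uniformly integrable along any sequence $T\to\infty$, and therefore $Q\to\infty$.

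## 6 Concluding discussion

For linear SDEs with a log-concave posterior, the continuous-time DLM needs neither small noise nor a smooth likelihood. Its relative variance is controlled by the number of observed quantities, however large the state space. The worst case grows faster than exponentially in that number, and symmetrization improves $1+Q$ by at most a factor of two.

Three questions remain open.

1. *The second-order term.* We have placed the worst case of $\log(1+Q)$ between $d\log d-2d$ and $d\log d+\frac d2\log\log2d+Cd$. We do not know whether the $d\log\log d$ term is needed.

2. *Well-conditioned targets.* The example in Theorem 2 uses widely separated scales. It would be useful to know whether a bound $C^d$ holds for Brownian motion with an isotropic log-concave posterior.

3. *Discrete time.* The counterexample at a fixed time step uses only the Gaussian last step. A discrete sampler with a more robust one-step proposal might satisfy Theorem 1 uniformly in $\Delta t$.

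## References

[1] K. S. Azoury and M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, *Machine Learning* 43 (2001).

[2] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997.

[3] J. H. Blanchet, K. Leder and P. W. Glynn, Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune, in *Monte Carlo and Quasi-Monte Carlo Methods 2008*, Springer, 2009, 227–248.

[4] A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, *IEEE Trans. Inform. Theory* 68 (2022).

[5] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* 23 (2013).

[6] G. Ferré, Stochastic viscosity approximations of Hamilton–Jacobi equations and variance reduction, *ESAIM: M2AN* 57 (2023), 2301–2318.

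[7] J. Goodman, K. K. Lin and M. Morzfeld, Small-noise analysis and symmetrization of implicit Monte Carlo samplers, *Comm. Pure Appl. Math.* 69 (2016).

[8] C. Hartmann and L. Richter, Nonasymptotic bounds for suboptimal importance sampling, *SIAM/ASA J. Uncertain. Quantif.* 12 (2024).

[9] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, 1993.

[10] A. Kalai and S. Vempala, Efficient algorithms for online decision problems, *J. Comput. System Sci.* 71 (2005).

[11] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

[12] A. Leach, K. K. Lin and M. Morzfeld, Symmetrized importance samplers for stochastic differential equations, arXiv:1707.02695.

[13] M. Li, H. Reimann, T. Schorlepp and G. Stadler, Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events, arXiv:2610.27434.

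[14] T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* 157–158 (1988).

[15] C. Schillings, B. Sprungk and P. Wacker, On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems, *Numer. Math.* 145 (2020).

[16] K. Spiliopoulos, Non-asymptotic performance analysis of importance sampling schemes for small noise diffusions, *J. Appl. Probab.* 52 (2015).

[17] E. Vanden-Eijnden and J. Weare, Rare event simulation of small noise diffusions, *Comm. Pure Appl. Math.* 65 (2012).
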